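# Relative-Error Trace Estimation of Quantum State Powers: Black-Box Reducibility between Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, and Wang showed that estimating $\operatorname{tr}(\rho^q)$ is $\mathsf{NIQSZK}$-hard for every $0<q<1$. Their reduction is black-box, needs only constant relative error, and starts from a problem equivalent to estimating the entropy of order $1$. We determine how far such reductions between orders can go.

Let $\mathrm{RenyiQED}_q$ be the problem of deciding which of two $n$-qubit states has the larger Rényi entropy of order $q$, given a constant gap. For constants $q,r>0$ and purified query access, we prove that $\mathrm{RenyiQED}_r$ has a polynomial-size non-adaptive black-box reduction to $\mathrm{RenyiQED}_q$ exactly in the following cases.

- For $0<q<1$: when $bq\le r\le b$ for some positive integer $b$.
- For $q=1$: when $r=1$.
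- For $q>1$: when $r$ is an integer multiple of $q$, or an integer at least $2$.

In all other cases such a reduction needs size $2^{\Omega(n)}$. In this model, therefore, the orders in $(0,1]$ form a strict hierarchy, and the reduction of Chen, Liu, and Wang extends to no $q>1$. For states given by circuits and efficiently computable orders, our positive results are Karp reductions. In that setting we also show that $\mathrm{RenyiQED}_q$ is $\mathsf{PP}$-hard for $q\ne1$ and $\mathsf{PP}$-complete for integers $q\ge2$.

## 1 Introduction

The trace $\operatorname{tr}(\rho^q)$ determines both the Tsallis entropy and the Rényi entropy $\mathrm S_q(\rho)=\frac1{1-q}\ln\operatorname{tr}(\rho^q)$. The first calls for an additive estimate of the trace and the second for a relative one. The limit $\mathrm S_1$ is the von Neumann entropy, and comparing the von Neumann entropies of two efficiently preparable states is $\mathsf{QSZK}$-complete [BST10].

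For $q>1$, additive estimation is $\mathsf{BQP}$-complete [LW25, Liu26]. For $0<q<1$, Chen, Liu, and Wang [CLW26] proved $\mathsf{NIQSZK}$-hardness. They start from QSCMM, which asks whether an $n$-qubit state is within trace distance $1/n$ of the maximally mixed state or at distance at least $1-1/n$. Their inequalities show that $\operatorname{tr}(\rho^q)$ differs by a constant factor between the two cases. Thus the result already holds for relative error, and it makes no use of the circuit that prepares $\rho$.

This gives the same lower bound for every order below $1$, and none for the orders above $1$. Are the orders below $1$ equally hard? Can a relative-error estimator of some order $q>1$ also solve QSCMM? More generally, which entropies can be estimated with the help of an estimator of order $q$? We answer these questions for non-adaptive black-box reductions.

### 1.1 Main Results

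Define
$$
\Lambda_q=\begin{cases}
[q,1]\cup[2q,2]\cup[3q,3]\cup\cdots, & 0<q<1,\\
\{1\}, & q=1,\\
\{q,2q,3q,\dots\}\cup\{2,3,4,\dots\}, & q>1.
\end{cases}
$$

**Theorem 1.1** (Reducibility between orders, informal version of Theorems 3.1 and 4.1). *Let $q,r>0$ be constants.*

1. *If $r\in\Lambda_q$, then $\mathrm{RenyiQED}_r$ has a polynomial-size black-box many-one reduction to $\mathrm{RenyiQED}_q$. It runs in polynomial time if the orders are efficiently computable.*
2. *If $r\notin\Lambda_q$, then every non-adaptive black-box reduction has size $2^{\Omega(n)}$.*

Here a black-box reduction may call the state-preparation unitary and its inverse inside arbitrary circuits. The lower bound allows it to receive accurate order-$q$ entropy estimates for exponentially many states in parallel. We describe the consequences in two parts.

**The case of $0<q<1$.** Among the orders in $(0,1]$, a smaller order is always strictly harder. The orders above $1$ behave less regularly. An estimator of order $q$ handles all larger orders if and only if $q\le1/2$. Order $0.9$ handles order $1.9$ but not order $1.5$. Order $1.5$ reduces to order $q$ precisely when $q\le3/4$ or $q=1.5$.

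**The case of $q>1$.** Two non-integer orders above $1$ are incomparable unless one is an integer multiple of the other. Moreover, the range of $q$ in the reduction of [CLW26] cannot be extended above $1$.

**Theorem 1.2** (Informal version of Theorem 6.2). *For every constant $q>1$, a non-adaptive black-box reduction from QSCMM to relative-error estimation of $\operatorname{tr}(\rho^q)$ has size $2^{\Omega(n)}$.*

The reductions also improve the known hardness for states given by explicit circuits, as shown in Table 1.

**Theorem 1.3** (Informal version of Theorem 3.5). *For efficiently computable $q\neq1$, $\mathrm{RenyiQED}_q$ is $\mathsf{PP}$-hard. It is $\mathsf{PP}$-complete for integers $q\ge2$, and it is also $\mathsf{QSZK}$-hard for $q<1$.*

*Table 1: Hardness at constant relative error. The prior results for $q\ne1$ are stated for a single state and a threshold.*

| Order | Prior work | $\mathrm{RenyiQED}_q$, this work |
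|---|---|---|
| $0<q<1$ | $\mathsf{NIQSZK}$-hard [CLW26] | $\mathsf{PP}$-hard and $\mathsf{QSZK}$-hard |
| $q=1$ | $\mathsf{QSZK}$-complete [BST10] | / |
| non-integer $q>1$ | $\mathsf{BQP}$-hard [Liu26] | $\mathsf{PP}$-hard |
| integer $q\ge2$ | $\mathsf{BQP}$-hard [Liu26] | $\mathsf{PP}$-complete |

### 1.2 Techniques

**Upper bounds.** When $q\ne1$, attaching a maximally mixed register to one branch of a state changes that branch's contribution to $\operatorname{tr}(\rho^q)$ by an exponential factor. Hence postselection is free, and $\mathrm{RenyiQED}_q$ is equivalent to comparing the Schatten $2q$-norms of block-encoded matrices. Three operations on matrices then produce $\Lambda_q$: taking powers, vectorizing, and forming a direct sum of random sketches of all dyadic sizes.

**Lower bounds.** The main work is to show that no other construction helps. Our hard states are described by many independent angles $w_j$. For a state $\sigma$ built with few queries, $\operatorname{tr}(\sigma^q)=\|A(w)\|_{2q}^{2q}$ for a matrix-valued trigonometric polynomial $A$ of low degree.

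We use light, medium, and heavy angles, with frequencies chosen so that the medium ones decide the entropy of order $r$. A term of degree $b$ in one angle affects the norm with exponent $2b$ when the term is small, and with exponent $2bq$ when it is large. If $r\notin\Lambda_q$, its effect at the medium scale is dominated by its effect at one of the other two scales.

We make this precise with the Bregman divergence of the Schatten norm, using a theorem of Heinävaara [Hei23] to pass from scalars to matrices. A total influence bound then sums the errors over the angles with no dependence on their number.

### 1.3 Related Work

The closest works are [CLW26] and [Liu26]. The latter proves $\mathsf{BQP}$-hardness for states of rank two and asks about the hardness of Rényi entropy estimation in general. Theorem 1.3 gives $\mathsf{PP}$-hardness of that task under Turing reductions for $q\neq1$. It is a short consequence of $\mathsf{PostBQP}=\mathsf{PP}$ [Aar05] once postselection is available, and our way of obtaining postselection was suggested by the diluted hard states in [CLW26, Section 5.2].

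Classically, min-entropy estimation is complete for $\mathsf{SBP}$ or its complement [Wat16]. The oracle separating $\mathsf{NISZK}$ from $\mathsf{PP}$ [BCH+17] already yields separations when $r\le1$ and $q\ge2$ is an integer. We know of no earlier lower bound against reductions to a non-integer order. Recent sample complexity bounds [CW26, Wan26] concern the cost of each order separately, rather than reductions between orders.

The set $\Lambda_q$ has a classical ancestor. The space $\ell_P$ embeds linearly into $L_p$ exactly when $p\le P\le2$ or $P\in\{2,p\}$ [KP62, BDK66], and noncommutative embeddings were constructed in [Jun00]. Lemma 3.4 is an explicit embedding of this kind with logarithmic distortion. It uses the sketch of [AMS99] and a head–tail analysis as in [LW17].

Our lower bounds also draw on the polynomial method [BBC+01], moment matching [WY16], the closure of $\mathsf{PP}$ under truth-table reductions [FR96], and the use of Markov's inequality to bound influences [FHKL16, EI20].

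### 1.4 Discussion

The lower bounds are proved for unitary oracles and non-adaptive reductions. They do not separate the problems whose inputs are explicit circuits. Three questions remain.

1. Does the classification hold for adaptive reductions?
2. Does it hold relative to a classical oracle?
3. Is $\mathrm{RenyiQED}_q$ complete for a standard class for some non-integer $q$?

## 2 Preliminaries

### 2.1 Notations

We always reduce from order $r$ to order $q$, and we write $P=2r$ and $p=2q$. The constants in $O(\cdot)$, $\lesssim$, $\asymp$, and $\operatorname{poly}(\cdot)$ depend only on $q$ and $r$. The Schatten (quasi-)norm is given by $\|A\|_p^p=\operatorname{tr}|A|^p$. If $\rho=AA^\dagger$, then $\operatorname{tr}(\rho^q)=\|A\|_p^p$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathsf H$ be the uniform distribution on $\mathbb T$. A *polynomial of degree $T$* on $\mathbb T^D$ is a function $A(w)=\sum_{\|k\|_1\le T}A_ke^{\mathrm i k\cdot w}$ whose coefficients are matrices of any size. For $D=1$,
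$$
A(w)=\mathbb E_{\theta\sim\mathsf H}\big[\Delta_T(w-\theta)A(\theta)\big],\qquad \Delta_T(x)=\sum_{|k|\le T}\cos kx,\qquad |\Delta_T^{(b)}|\le(2T+1)T^b. \tag{1}
$$

Let $\mathcal F_p(T)$ be the set of functions $w\mapsto\|A(w)\|_p^p$ with $A$ of degree at most $T$. By direct sums, it is closed under nonnegative linear combinations. By tensor products, $\mathcal F_p(T)\cdot\mathcal F_p(T')\subseteq\mathcal F_p(T+T')$. We may take $A$ Hermitian by replacing it with $2^{-1/p}\left(\begin{smallmatrix}0&A\\A^\dagger&0\end{smallmatrix}\right)$.

### 2.2 The problem and the black-box model

**Definition 2.1** ($\mathrm{RenyiQED}_q$). Given two unitaries that prepare purifications of $n$-qubit states $\rho_0,\rho_1$, decide whether $\mathrm S_q(\rho_0)-\mathrm S_q(\rho_1)$ is at least $1$ or at most $-1$. The unitaries are given either as Clifford$+T$ circuits or as oracles.

**Definition 2.2** (Tester). An *order-$q$ tester of size $s$* for an oracle $U$ consists of at most $s$ fixed circuits and a decision rule. Each circuit has at most $s$ output qubits and makes at most $s$ queries to controlled $U$ and $U^\dagger$. Its other gates and ancillas are unrestricted. Let $\sigma_i$ be the output of the $i$-th circuit. The rule receives numbers $y_i$, and it must answer correctly whenever $|y_i-\mathrm S_q(\sigma_i)|\le1/s$ for all $i$.

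Testers include black-box many-one and truth-table reductions to $\mathrm{RenyiQED}_q$, since each query can be answered by comparing two estimates.

### 2.3 Facts about Schatten norms

**Fact 2.3** (See [McC67, LS01]). *For $0<p\le1$, $\|A+B\|_p^p\le\|A\|_p^p+\|B\|_p^p$. For $p>1$, the function $X\mapsto\operatorname{tr}|X|^p$ on Hermitian matrices is convex, with gradient $\nabla_X=p\operatorname{sgn}(X)|X|^{p-1}$. For $p>2$, it is twice differentiable.*

**Theorem 2.4** ([Hei23, Theorem 1.4], applied to $|t|^p$). *For $p>0$ and Hermitian matrices $X,V$, there is a positive measure $\mu$ on $\mathbb R^2$ such that, for all real $a,t$,*
$$\operatorname{tr}|aX+tV|^p=\int|au+tv|^p\,\mathrm d\mu(u,v).$$

We also use Fannes' inequality: $m$-qubit states within trace distance $\delta$ have von Neumann entropies within $O(\delta m+\delta\ln(1/\delta))$.

## 3 Upper Bounds and Computational Hardness

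**Theorem 3.1.** *If $r\in\Lambda_q$, then $\mathrm{RenyiQED}_r$ has a polynomial-size black-box many-one reduction to $\mathrm{RenyiQED}_q$. If $q$ and $r$ are efficiently computable, it is a Karp reduction.*

We write $\le$ for such reductions.

### 3.1 From states to matrices

A circuit $C$ *encodes* the possibly rectangular matrix $A=(\langle0^a|\otimes I)C(|0^{a'}\rangle\otimes I)$. Standard constructions give encodings of adjoints, products, tensor products, direct sums, and multiples by $2^{-k}$. Applying $C$ to half of a maximally entangled state encodes the column vector $\operatorname{vec}(A)$, up to a factor that depends only on the shape of $A$.

The problem $\mathrm{Norm}_p$ takes $1^\ell$ and two circuits, each with at most $\ell$ gates and qubits, that encode matrices $A_0,A_1$ of the same shape. The task is to find $z\in\{0,1\}$, promised that
$$\|A_z\|_p\ge\max\{2^{-\ell},(1+1/\ell)\|A_{1-z}\|_p\}.$$
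Taking $k$-th tensor powers raises the ratio to at least $2^{k/\ell}$ at size $k\ell$. So we may assume that the ratio exceeds any fixed polynomial in the size.

**Lemma 3.2.** *For $q\ne1$, $\mathrm{RenyiQED}_q\le\mathrm{Norm}_{2q}\le\mathrm{RenyiQED}_q$.*

*Proof.* Let $\sum_{i,j}\psi_{ij}|i\rangle|j\rangle$ purify $\rho$, with $n'$ purifying qubits. Preparing this state and projecting the purifying register, together with an input register, onto EPR pairs encodes $2^{-n'/2}\psi$. We have $\|\psi\|_p^p=\operatorname{tr}(\rho^q)$ and $\|\psi\|_p\ge2^{-n/2}$. Padding both instances to the same $n'$ gives the first reduction.

Conversely, run an encoding of $A$ on the maximally mixed input, of dimension $N$. Record in a measured flag whether the postselected qubits are all zero. The flag and the output register are in the state
$$|1\rangle\langle1|\otimes AA^\dagger/N+|0\rangle\langle0|\otimes J,\qquad J\ge0,\quad\operatorname{tr}(J^q)\le2^\ell .$$
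Append a $K$-dimensional register that is maximally mixed in one branch and pure in the other. Make it mixed in branch $1$ if $q<1$, and in branch $0$ if $q>1$. For the resulting state $\sigma$, up to a factor depending only on $K$,
$$\operatorname{tr}(\sigma^q)\ \propto\ N^{-q}\|A\|_p^p+K^{-|1-q|}\operatorname{tr}(J^q).$$
A choice of $\log K=O(\ell)$ makes the second term negligible compared with $N^{-q}2^{-p\ell}$. A large enough constant ratio of norms then gives an entropy gap of at least $1$. In both reductions, the two instances are swapped when $q>1$. ∎

**Lemma 3.3.** *For every $p>0$ and integer $b\ge1$, $\mathrm{Norm}_{bp}\le\mathrm{Norm}_p$ and $\mathrm{Norm}_2\le\mathrm{Norm}_p$.*

*Proof.* The alternating product $AA^\dagger A\cdots$ of $b$ factors has $p$-norm $\|A\|_{bp}^b$. Also, $\|\operatorname{vec}(A)\|_p=\|A\|_2$. ∎

### 3.2 Lowering the order

**Lemma 3.4.** *Let $0<q\le r\le1$, and let $A$ have $N=2^n$ rows. For $m\in\{1,2,4,\dots,N\}$, let $S_m$ be an $m\times N$ matrix with $4$-wise independent uniform entries in $\{\pm m^{-1/2}\}$. Then*
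$$\tfrac13\|A\|_P^p\le\sum_m m^{q/r-1}\,\mathbb E\|S_mA\|_p^p\le2(n+1)\|A\|_P^p .$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $AA^\dagger$, and put $\alpha=(\sum_j\lambda_j^r)^{1/r}$. Then $\alpha^q=\|A\|_P^p$ and $\lambda_m\le\alpha m^{-1/r}$. Hence
$$\sum_{j\le m}\lambda_j^q\le m^{1-q/r}\alpha^q,\qquad\sum_{j>m}\lambda_j\le\lambda_m^{1-r}\alpha^r\le m^{1-1/r}\alpha .$$

For the upper bound, split $AA^\dagger$ into its first $m$ rank-one terms and the rest. We use subadditivity of $\operatorname{tr}(X^q)$, the bound $\operatorname{tr}(X^q)\le m^{1-q}(\operatorname{tr}X)^q$ for positive semidefinite $m\times m$ matrices, and Jensen's inequality with $\mathbb ES_m^\dagger S_m=I$. They give
$$\mathbb E\|S_mA\|_p^p\le\sum_{j\le m}\lambda_j^q+m^{1-q}\Big(\sum_{j>m}\lambda_j\Big)^q\le2m^{1-q/r}\alpha^q.$$

For the lower bound, let $\Pi$ project onto the top $m$ eigenvectors, and put $Y=S_m\Pi S_m^\dagger$. Four-wise independence gives $\mathbb EY_{ii}=1$, $\mathbb EY_{ii}^2\le1+2/m$, and $\mathbb E|Y_{ij}|^2=1/m$ for $i\ne j$. So $\mathbb E\operatorname{tr}Y=m$ and $\mathbb E\operatorname{tr}(Y^2)\le3m$. By Hölder's inequality,
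$$\mathbb E\operatorname{tr}(Y^q)\ge m^{2-q}/(3m)^{1-q}\ge m/3 .$$
Since $AA^\dagger\ge\lambda_m\Pi$, the sum in the statement is at least
$$\tfrac13\sum_m(m\lambda_m^r)^{q/r}\ge\tfrac13\Big(\sum_mm\lambda_m^r\Big)^{q/r}\ge\tfrac13\alpha^q. \qquad∎$$

*Proof of Theorem 3.1.* The case $q=1$ is trivial. Suppose first that $q\le r\le1$. Generate the signs of $S_m=S_{m,x}$ from a seed $x$ of $O(n)$ bits, using cubic polynomials over a binary field. Hadamard gates and a sign computation encode $N^{-1/2}\bigoplus_xS_{m,x}$. Therefore we can encode, up to a factor independent of $A$,
$$\bigoplus_m\bigoplus_x\gamma_mS_{m,x}A,$$
where $\gamma_m\le1$ is a power of two within a constant factor of $m^{1/P-1/p}$. By Lemma 3.4, its $p$-norm is proportional to $\|A\|_P$ up to a factor $O((n+1)^{1/p})$. Thus $\mathrm{Norm}_{2r}\le\mathrm{Norm}_{2q}$, uniformly in $r\in[q,1]$.

If $q<1$ and $bq\le r\le b$, it follows that $\mathrm{Norm}_{2r}\le\mathrm{Norm}_{2r/b}\le\mathrm{Norm}_{2q}$. If $q>1$, Lemma 3.3 handles both $r=bq$ and $r=b$. Lemma 3.2 now proves the theorem for $r\ne1$.

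It remains to treat $r=1$ and $q<1$. The function $\phi(x)=\ln\operatorname{tr}(\rho^x)$ satisfies $\phi(1)=0$ and $\phi'(1)=-\mathrm S_1(\rho)$. Let $\pi$ be the spectrum of $\rho^x/\operatorname{tr}(\rho^x)$. For $x\ge1/2$,
$$0\le\phi''(x)=x^{-2}\operatorname{Var}_{j\sim\pi}(\ln\pi_j)\le4\sum_j\pi_j\ln^2\pi_j=O(n^2).$$
Hence $|\mathrm S_{r'}(\rho)-\mathrm S_1(\rho)|\le1/4$ for $r'=1-1/(Cn^2)\geq q$, where $C$ is a large constant. The $2r'$-norms of the two purifications then differ by a factor $1+\Omega(n^{-2})$. This is an instance of $\mathrm{Norm}_{2r'}$, and the uniform reduction above applies. ∎

### 3.3 Computational hardness

**Theorem 3.5.** *Let $q\ne1$ be efficiently computable. For circuit inputs, $\mathrm{RenyiQED}_q$ is $\mathsf{PP}$-hard under Karp reductions. It is $\mathsf{PP}$-complete, as a promise problem, if $q$ is an integer. It is $\mathsf{QSZK}$-hard if $q<1$.*

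*Proof.* We use $\mathsf{PP}=\mathsf{PostBQP}$ [Aar05], where the postselection probability can be taken to be at least $2^{-\operatorname{poly}(n)}$. The accepting and rejecting branches of a postselected computation are encoded column vectors, so $\mathrm{Norm}_2$ is $\mathsf{PP}$-hard.

Conversely, $\|A\|_2^2$ is proportional to the success probability of the encoding on a maximally mixed input. Choosing $z$ uniformly and postselecting on the success of $A_z$ puts $\mathrm{Norm}_2$ in $\mathsf{PostBQP}$.

The first two claims now follow from Lemmas 3.2 and 3.3. The last follows from Theorem 3.1 and the $\mathsf{QSZK}$-hardness of $\mathrm{RenyiQED}_1$ [BST10]. ∎

## 4 A Framework for Lower Bounds

**Theorem 4.1.** *Let $q,r>0$ and $r\notin\Lambda_q$. There is $c>0$ such that for every large $n$ there is a threshold $t$ with the following property. Given a unitary on $O(n)$ qubits that prepares a purification of an $n$-qubit state $\rho$, no order-$q$ tester of size at most $2^{cn}$ distinguishes $\mathrm S_r(\rho)\ge t+1$ from $\mathrm S_r(\rho)\le t-1$.*

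Fixing a second state of entropy $t$ gives Theorem 1.1(2). We prove Theorem 4.1 in Sections 5 and 6, using the tools of this section.

### 4.1 Fooling families

**Definition 4.2.** A *fooling family* has a constant $c>0$ and, for every large real $R$, the following data:

- unitaries $U_w$ on $O(\log R)$ qubits, indexed by $w\in\mathbb T^D$, that prepare purifications of states $\rho_w$;
- distributions $\nu_0,\nu_1$ on $\mathbb T$;
- sets $\Omega_0,\Omega_1\subseteq\mathbb T^D$.

Writing $\mathbb E_z$ for expectation under $\nu_z^{\otimes D}$, we require three properties.

- **(F1)** $\nu_z^{\otimes D}(\Omega_z)\ge1-\exp(-R^{2c})$. For some $t$, we have $\mathrm S_r(\rho_w)\ge t+1$ on one of the two sets and $\mathrm S_r(\rho_w)\le t-1$ on the other.
- **(F2)** Every $F\in\mathcal F_p(R^c)$ with $1\le F\le\exp(R^c)$ satisfies $1/1.1\le\mathbb E_1F/\mathbb E_0F\le1.1$.
- **(F3)** Let $s$ be large, and let $\sigma_w$ be the output of a circuit with at most $s$ queries and $s$ output qubits. Some $F\in\mathcal F_p(\operatorname{poly}(s))$ satisfies $F\le R^{\operatorname{poly}(s)}$ everywhere and $|\ln F(w)-\ln\operatorname{tr}(\sigma_w^q)|\le2^{-s}$ on $\Omega_0\cup\Omega_1$.

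**Lemma 4.3.** *If $q\ne1$ and a fooling family exists, then for some $c'>0$ no order-$q$ tester of size at most $R^{c'}$ distinguishes $\Omega_0$ from $\Omega_1$. In particular, Theorem 4.1 holds for this pair $q,r$.*

*Proof.* Suppose there is such a tester. We may assume that its size is $s=\lfloor R^{c'}\rfloor$ and that it has $s$ circuits. Take the functions given by (F3) and multiply them by $e^L$, where $L=\lceil|1-q|s\rceil+1$. The resulting functions $F_1,\dots,F_s$ satisfy $0\le\ln F_i\le2L$ on $\Omega_0\cup\Omega_1$.

Put $\delta=1/\lceil2s/|1-q|\rceil$, $M=2L/\delta$, and $a=30s(M+1)/\delta$. For $k\in\{0,\dots,M\}^s$, define
$$G_k=\prod_{i=1}^sF_i^{ak_i}e^{-a\delta k_i^2/2},\qquad G=\sum_kG_k .$$
The exponents $ak_i$ are integers, so these functions lie in $\mathcal F_p(\operatorname{poly}(s))$. Also $1\le G\le R^{\operatorname{poly}(s)}$, where the lower bound comes from $k=0$.

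Fix $w\in\Omega_0\cup\Omega_1$ and draw $k$ with probability $G_k/G$. The coordinates are independent, and $k_i$ has weight proportional to $\exp(-\frac a{2\delta}(\delta k_i-\ln F_i)^2)$. Comparing with the nearest grid point gives
$$\Pr\big[|\delta k_i-\ln F_i|>\delta\big]\le(M+1)e^{-3a\delta/8}\le\frac1{10s}.$$
So with probability at least $0.9$, all the numbers $y_i=(\delta k_i-L)/(1-q)$ are valid inputs for the decision rule.

Let $G'$ be the sum of the $G_k$ for which the rule answers "$\Omega_1$". Then $G'\ge0.9G$ on $\Omega_1$ and $G'\le0.1G$ on $\Omega_0$. For small $c'$, both $G$ and $G+G'$ meet the conditions of (F2). By (F1), the complement of $\Omega_z$ contributes $o(1)$ to their expectations under $\mathbb E_z$. Therefore
$$1.8\,\mathbb E_1G\le\mathbb E_1(G+G')\le1.1\,\mathbb E_0(G+G')\le1.1\cdot1.2\,\mathbb E_0G\le1.1^2\cdot1.2\,\mathbb E_1G,$$
a contradiction. For Theorem 4.1, choose $R=2^{\Theta(n)}$ so that $\rho_w$ has at most $n$ qubits, and pad it with pure qubits. ∎

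### 4.2 Hard states for $r\ne1$

Put $Z(w)=\sum_{j=1}^D|\sin w_j|^P$.

**Lemma 4.4.** *Let $r\ne1$ and let $D$ be a power of two. There are unitaries $U_w$ on $O(\log D)$ qubits, of degree one in $w$, such that $\|U_w-U_0\|\le\max_j|w_j|$ and*
$$\operatorname{tr}(\rho_w^r)=\gamma_D\big(Z(w)+\zeta(w)\big),\qquad0\le\zeta\le1,$$
*where $\gamma_D$ does not depend on $w$. Suppose further that $D\le\operatorname{poly}(R)$ and that, for some $h\ge8R^{2c}$,*
$$\mathbb E_0Z\le h,\qquad\mathbb E_1Z\ge6e^{2|1-r|}h.$$
*Then (F1) and (F3) hold for suitable $\Omega_0,\Omega_1$.*

*Proof.* Prepare $D^{-1/2}\sum_j|j\rangle|j\rangle$, rotate a flag qubit by the angle $w_j$, and copy the flag to the purifying register. As in Lemma 3.2, attach a $K$-dimensional maximally mixed register to the sine branch if $r<1$, and to the cosine branch if $r>1$. The formula holds with $\zeta=K^{-|1-r|}\sum_j|\cos w_j|^P$. Take $K$ to be the least power of two with $K^{|1-r|}\ge D$.

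Let $\Omega_0=\{Z\le2h\}$ and $\Omega_1=\{Z\ge3e^{2|1-r|}h\}$. By Chernoff bounds, each has probability at least $1-e^{-h/8}$ under its distribution. The entropies on the two sets are separated by at least $2$, which gives (F1).

After $s$ queries, the final vector of a circuit has degree at most $s$. Reshape it into a matrix $A(w)$ whose rows are indexed by the output register. Then $\operatorname{tr}(\sigma_w^q)=\|A(w)\|_p^p\le2^s$, so (F3) holds with no error. ∎

## 5 The Case of $q>1/2$ with $q,r\ne1$

In this section $p>1$, $p\ne2$, and $r\notin\Lambda_q\cup\{1\}$. We use the last condition only through two consequences:

- $\kappa:=\operatorname{dist}(P,\,2\mathbb Z\cup p\mathbb Z)>0$;
- if $p<2$, then $2b-P$ and $pb-P$ have the same sign for every integer $b\ge0$.

Fix $b_0=\lfloor P\rfloor+1$. The light distribution $\mathsf L$ is uniform on $\{iR^{-2}:i\in\mathbb Z,\ |i|\le b_0\}$. The medium distribution $\mathsf M$ is uniform on $\{\pm R^{-1}\}$. The heavy distribution is $\mathsf H$. Set
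$$\nu_0=(1-R^{-2P})\mathsf L+R^{-2P}\mathsf H.$$

### 5.1 Useful bounds on the Bregman divergence

For a fixed Hermitian $X$, define
$$\mathcal B(V)=\operatorname{tr}|X+V|^p-\operatorname{tr}|X|^p-\operatorname{tr}(\nabla_XV).$$
This is a nonnegative convex function of the Hermitian matrix $V$. The constants below depend on neither $X$ nor the dimension.

**Lemma 5.1.** *For real $t$, integers $b\ge0$, and $R\ge1$,*
$$\mathcal B(tV)\lesssim\max\{t^2,|t|^p\}\,\mathcal B(V), \tag{2}$$
$$R^{-P}\mathcal B(R^{-b}V)\lesssim R^{-\kappa}\big(R^{-2P}\mathcal B(V)+\mathcal B(R^{-2b}V)\big). \tag{3}$$

*Proof.* Apply Theorem 2.4. Since $u,v\in L_p(\mu)$, we may differentiate under the integral at $t=0$. This gives $\mathcal B(tV)=\int\beta_{u,v}(t)\,\mathrm d\mu$, where
$$\beta_{u,v}(t)=|u+tv|^p-|u|^p-p\operatorname{sgn}(u)|u|^{p-1}tv.$$
It suffices to prove both inequalities for $\beta=\beta_{u,v}$. By continuity, we may assume $u,v\ne0$.

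The function $|1+z|^p-1-pz$ is positive for $z\ne0$. It has order $z^2$ near zero and order $|z|^p$ at infinity. With $x=v^2|u|^{p-2}$ and $y=|v|^p$, it follows that
$$\beta(t)\asymp\min\{xt^2,y|t|^p\}\quad(p<2),\qquad\beta(t)\asymp\max\{xt^2,y|t|^p\}\quad(p>2).$$
This proves (2).

For (3), put $\varphi(a)=a^{-P}\beta(a^b)$. We must show that
$$\varphi(R^{-1})\lesssim R^{-\kappa}\big(\varphi(1)+\varphi(R^{-2})\big).$$
Up to constants, $\varphi$ is the minimum or the maximum of the monomials $xa^{2b-P}$ and $ya^{pb-P}$. If the exponent of a monomial is at least $\kappa$, its value at $R^{-1}$ is at most $R^{-\kappa}$ times its value at $1$. If the exponent is at most $-\kappa$, the same holds with $R^{-2}$ in place of $1$.

For $p>2$, we bound the two monomials separately. For $p<2$, their exponents have the same sign, so the same endpoint serves for both, and hence for their minimum. ∎

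By convexity and (2), $\mathcal B(\sum_it_iV_i)\lesssim\sum_i\mathcal B(V_i)$ whenever the number of terms and the real coefficients $t_i$ are $O(1)$.

**Lemma 5.2** (The medium scale is dominated). *For every Hermitian-valued polynomial $V$ of degree at most $T$ on $\mathbb T$,*
$$R^{-P}\,\mathbb E_{\mathsf M}\mathcal B(V(w))\le\operatorname{poly}(T)R^{-\kappa}\,\mathbb E_{\nu_0}\mathcal B(V(w)).$$

*Proof.* Let $m_{\mathsf L}$ and $m_{\mathsf H}$ be the means of $\mathcal B(V(w))$ under $\mathsf L$ and $\mathsf H$. Taylor expansion of the kernel in (1) gives
$$V(w)=\sum_{b<b_0}w^bV_b+w^{b_0}W(w).$$
Each of $V_b$ and $W(w)$ has the form $\mathbb E_{\theta\sim\mathsf H}[k(\theta)V(\theta)]$ with $k$ real and $|k|\le\operatorname{poly}(T)$. The number $b_0\min\{p,2\}$ exceeds $P$ and lies in $2\mathbb Z\cup p\mathbb Z$, so it is at least $P+\kappa$. Jensen's inequality and (2) therefore give, for $|w|\le1$,
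$$\mathcal B(V_b)\le\operatorname{poly}(T)m_{\mathsf H},\qquad\mathcal B(w^{b_0}W(w))\le\operatorname{poly}(T)|w|^{P+\kappa}m_{\mathsf H}. \tag{4}$$

Next, interpolate at the light points $w=iR^{-2}$ with $0\le i<b_0$. This expresses each $R^{-2b}V_b$ as a linear combination of the matrices $V(w)-w^{b_0}W(w)$, with coefficients depending only on $b_0$. By (4),
$$\mathcal B(R^{-2b}V_b)\lesssim m_{\mathsf L}+\operatorname{poly}(T)R^{-2P}m_{\mathsf H}.$$
Substituting this bound and (4) into (3), we obtain
$$R^{-P}\mathcal B(R^{-b}V_b)\le\operatorname{poly}(T)R^{-\kappa}\big(m_{\mathsf L}+R^{-2P}m_{\mathsf H}\big).$$
By (4), the remainder at $w=\pm R^{-1}$ satisfies the same bound. Summing the $b_0+1$ terms of $V(\pm R^{-1})$ proves the lemma. ∎

**Lemma 5.3** (Total influence). *Let $A$ be a Hermitian-valued polynomial of degree at most $T$ on $\mathbb T^D$, and let $w$ have a product distribution. If $\mathcal E_j$ averages over $w_j$, then*
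$$\sum_{j=1}^D\mathbb E\big[\operatorname{tr}|A|^p-\operatorname{tr}|\mathcal E_jA|^p\big]\le2pT^2\,\mathbb E\operatorname{tr}|A|^p .$$

*Proof.* Write $\|A\|_*=(\mathbb E\operatorname{tr}|A|^p)^{1/p}$. For $y\in[0,1]$, the operator $\mathcal N_y=\prod_j(yI+(1-y)\mathcal E_j)$ is a contraction in this norm. Each monomial of $A$ involves at most $T$ coordinates, so $\mathcal N_yA$ is an ordinary polynomial of degree at most $T$ in $y$. Its derivative at $y=1$ is $\mathcal LA=\sum_j(A-\mathcal E_jA)$. Markov's inequality for polynomials, applied after a norming functional, gives $\|\mathcal LA\|_*\le2T^2\|A\|_*$.

By convexity, $\operatorname{tr}|A|^p-\operatorname{tr}|\mathcal E_jA|^p\le\operatorname{tr}(\nabla_A(A-\mathcal E_jA))$. Summing over $j$ and applying Hölder's inequality bounds the left side of the lemma by $p\|A\|_*^{p-1}\|\mathcal LA\|_*$. ∎

### 5.2 Lower bound

We first add medium angles in a way that changes no low-degree moment.

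**Lemma 5.4.** *There is a real signed measure $\tau$ that agrees with $\mathsf M$ on all polynomials of degree at most $T$ and satisfies $R^{-P}|\tau|\le\operatorname{poly}(T)R^{-\kappa}\nu_0$.*

*Proof.* Put $J=\lfloor r\rfloor$, so that $2J+\kappa\le P\le2J+2-\kappa$. Solve the Vandermonde system
$$\sum_{i=0}^Jc_i\,i^{2j}=R^{2j}\qquad(0\le j\le J).$$
Its solution has $|c_i|\lesssim R^{2J}$. In $e_k=\cos(k/R)-\sum_ic_i\cos(ki/R^2)$, all Taylor terms up to order $2J$ cancel. Hence $|e_k|\lesssim(|k|/R)^{2J+2}$. Define
$$\tau=\sum_{i=0}^J\frac{c_i}2\big(\delta_{iR^{-2}}+\delta_{-iR^{-2}}\big)+g\,\mathsf H,\qquad g(\theta)=\sum_{|k|\le T}e_k\cos k\theta .$$
The Fourier coefficients of $\tau$ and $\mathsf M$ agree for $|k|\le T$. Finally,
$$R^{-P}|c_i|\lesssim R^{-\kappa},\qquad R^{-P}|g|\le\operatorname{poly}(T)R^{-P-2J-2}\le\operatorname{poly}(T)R^{-\kappa}R^{-2P}. \qquad∎$$

*Proof of Theorem 4.1 for $q>1/2$ and $q,r\ne1$.* Let $C$ be a large constant, let $c$ be a small constant, and put $T=\lfloor R^c\rfloor$. For $x\in[0,1]$, define
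$$\nu_x=\nu_0+xCR^{-P}(\mathsf M-\tau).$$
By Lemma 5.4, $\nu_x$ has total mass one, and $\nu_x\ge\frac12\nu_0+xCR^{-P}\mathsf M$ for large $R$. So it is a probability distribution.

Let $D$ be the least power of two with $D\ge R^{2P+1}$. Then
$$\mathbb E_0Z\le2(b_0^P+1)R,\qquad\mathbb E_1Z\ge C2^{-P}R.$$
For large $C$, Lemma 4.4 gives (F1) and (F3).

For (F2), let $F=\operatorname{tr}|A|^p$ with $A$ Hermitian of degree at most $T$. Let $\Phi(x)$ be the mean of $F$ under $\nu_x^{\otimes D}$. Then
$$\Phi'(x)=CR^{-P}\sum_{j=1}^D\mathbb E\int F\,\mathrm d(\mathsf M-\tau)(w_j),$$
where the expectation is over the other coordinates.

Fix $j$ and those coordinates. Take $X=\mathcal E_jA$, averaged under $\nu_x$, and put $V(w_j)=A-X$. Then $F-\mathcal B(V)=\operatorname{tr}|X|^p+\operatorname{tr}(\nabla_XV)$ is a polynomial of degree at most $T$ in $w_j$, so $\mathsf M-\tau$ annihilates it. By Lemmas 5.2 and 5.4, and since $\nu_0\le2\nu_x$,
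$$R^{-P}\left|\int F\,\mathrm d(\mathsf M-\tau)\right|\le\operatorname{poly}(T)R^{-\kappa}\,\mathcal E_j\mathcal B(V).$$
Because $\mathcal E_jV=0$, we have $\mathcal E_j\mathcal B(V)=\mathcal E_j\operatorname{tr}|A|^p-\operatorname{tr}|\mathcal E_jA|^p$. Lemma 5.3 now gives
$$|\Phi'(x)|\le\operatorname{poly}(T)R^{-\kappa}\,\Phi(x).$$
For small $c$, this implies $|\ln\Phi(1)-\ln\Phi(0)|=o(1)$. So (F2) holds, and Lemma 4.3 applies. ∎

## 6 The Remaining Cases

Three cases are left: $q\le1/2$, then $r=1$ with $q>1$, and finally $q=1$. In the first two, heavy angles alone hide the difference between the distributions.

**Lemma 6.1.** *Let $\nu_z=(1-\varepsilon)\mathsf M_z+\varepsilon\mathsf H$ for distributions $\mathsf M_0,\mathsf M_1$. Suppose that every univariate $f\in\mathcal F_p(T)$ satisfies*
$$|\mathbb E_{\mathsf M_1}f-\mathbb E_{\mathsf M_0}f|\le\gamma\varepsilon\,\mathbb E_{\mathsf H}f.$$
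*Then every $F\in\mathcal F_p(T)$ on $\mathbb T^D$ with $F\ge1$ satisfies*
$$|\ln\mathbb E_1F-\ln\mathbb E_0F|\le\gamma(\ln\max F+2\varepsilon D).$$

*Proof.* Let $\Phi(x)$ be the mean of $F$ under $((1-x)\nu_0+x\nu_1)^{\otimes D}$, and let $N$ count the coordinates drawn from the component $\mathsf H$. Differentiating one coordinate at a time gives $|\Phi'(x)|\le\gamma\,\mathbb E[FN]$. By Jensen's inequality for the measure weighted by $F$,
$$\exp\frac{\mathbb E[FN]}{\mathbb EF}\le\frac{\mathbb E[Fe^N]}{\mathbb EF}\le(\max F)\,e^{2\varepsilon D}.$$
Now integrate $\Phi'/\Phi$ over $[0,1]$. ∎

### 6.1 The case of $q\le1/2$

*Proof of Theorem 4.1 for $q\le1/2$.* Here $\Lambda_q=[q,\infty)$, so $P<p\le1$. For a large constant $C$, set
$$\mathsf M_0=\delta_0,\qquad\mathsf M_1=\delta_{1/R},\qquad\varepsilon=R^{-P}/C,\qquad\eta=(p-P)/2.$$
Choose a power of two $D$ with $h=\varepsilon D\in[R^\eta,2R^\eta)$. Then $\mathbb E_0Z\le h$ and $\mathbb E_1Z\ge C2^{-P-1}h$. Lemma 4.4 gives (F1) and (F3) for small $c$.

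Let $f=\|A\|_p^p$ with $A$ univariate of degree at most $T=\lfloor R^c\rfloor$. For every $\theta$, formula (1) remains valid if we average only over the $2T+1$ points $\theta+2\pi l/(2T+1)$. Thus $A(1/R)-A(0)$ is a combination of the values of $A$ at these points, with coefficients of absolute value at most $T/R$. Using Fact 2.3 and averaging over $\theta$,
$$|f(1/R)-f(0)|\le\|A(1/R)-A(0)\|_p^p\le(2T+1)(T/R)^p\,\mathbb E_{\mathsf H}f.$$
So Lemma 6.1 applies with $\gamma=\operatorname{poly}(T)R^{-2\eta}$. For small $c$ we have $\gamma(R^c+2h)=o(1)$. This proves (F2), and Lemma 4.3 applies. ∎

### 6.2 The case of $r=1$

Since $1\in\Lambda_q$ for $q\le1$, we only need to consider $q>1$. Lemma 4.4 is unavailable at order $1$, so we use different states.

**Theorem 6.2.** *Let $q>1$. Then Theorem 4.1 holds for $r=1$. Moreover, an order-$q$ tester needs size $2^{\Omega(n)}$ to distinguish $n$-qubit states within trace distance $1/n$ of $I/2^n$ from those at distance at least $1-1/n$.*

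*Proof.* Put $\omega=\min\{p,3\}>2$, $\eta=(\omega-2)/10$, and $\varepsilon=R^{-2-\eta}$. Choose a power of two $D$ with $h=\varepsilon D\in[R^\eta,2R^\eta)$. Let $\mathsf M_0$ be uniform on $\{\pm R^{-1}\}$. Let $\mathsf M_1$ give probability $R^{-2\eta}/2$ to each of $\pm R^{\eta-1}$, and the remaining probability to $0$. Both have mean zero and second moment $R^{-2}$. Define $\nu_z$ as in Lemma 6.1.

The output register has dimension $D$, and the purifying register has dimension $2D$. Let $e$ be the all-zero initial state, and define
$$\xi_w=\frac{\pi R}{2\sqrt D}\sum_j\sin(w_j)\,|j\rangle|j,1\rangle,\qquad U_w=\exp\big(\xi_we^\dagger-e\xi_w^\dagger\big).$$
Since $\xi_w\perp e$, we have $U_we=\cos\|\xi_w\|\,e+\sin\|\xi_w\|\,\xi_w/\|\xi_w\|$.

*Property (F1).* By Chernoff bounds, the following event has probability $1-\exp(-\Omega(R^\eta))$ under $\nu_z^{\otimes D}$: at most $2h$ coordinates are heavy, and $(1+O(R^{-\eta}))DR^{-2\eta z}$ of the others are nonzero. Let $\Omega_z$ be the set of $w$ that arise on this event.

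On $\Omega_z$, the heavy coordinates contribute $O(R^{-\eta})$ to $\|\xi_w\|^2$. The other nonzero coordinates have equal magnitude and contribute $(\pi/2)^2+O(R^{-\eta})$. So $\rho_w$ is within $O(R^{-\eta/2})$ of a normalized projector of rank $(1+O(R^{-\eta}))DR^{-2\eta z}$. By Fannes' inequality,
$$\mathrm S_1(\rho_w)=\ln D-2\eta z\ln R+o(1).$$
This proves (F1) for small $c$. It also shows that the trace distance from $I/D$ is $R^{-\Omega(1)}$ on $\Omega_0$ and $1-R^{-\Omega(1)}$ on $\Omega_1$.

*Property (F2).* Let $f=\operatorname{tr}|A|^p$ with $A$ univariate, Hermitian, and of degree at most $T=\lfloor R^c\rfloor$. Put $M=(\mathbb E_{\mathsf H}f)^{1/p}$. By (1), $A$ and its first three derivatives have $p$-norm at most $\operatorname{poly}(T)M$.

Let $X=A(0)$, and let the quadratic form $Q$ be half the Hessian of $\operatorname{tr}|\cdot|^p$ at $X$. The second-order Taylor remainder of $|u+v|^p$ in $v$ is $O((|u|+|v|)^{p-\omega}|v|^\omega)$. Theorem 2.4 and Hölder's inequality therefore give
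$$\big|\operatorname{tr}|X+V|^p-\operatorname{tr}|X|^p-\operatorname{tr}(\nabla_XV)-Q(V)\big|\lesssim(\|X\|_p+\|V\|_p)^{p-\omega}\|V\|_p^\omega,$$
as well as $|\operatorname{tr}(\nabla_XV)|\lesssim\|X\|_p^{p-1}\|V\|_p$ and $0\le Q(V)\lesssim\|X\|_p^{p-2}\|V\|_p^2$.

Substitute
$$V=A(w)-A(0)=wA'(0)+\tfrac12w^2A''(0)+O(\operatorname{poly}(T)M|w|^3),$$
and use the Cauchy–Schwarz inequality for $Q$. For $|w|\le1$, this shows that $f(w)$ differs from a fixed quadratic in $w$ by at most $\operatorname{poly}(T)|w|^\omega\,\mathbb E_{\mathsf H}f$. The quadratic has the same mean under $\mathsf M_0$ and $\mathsf M_1$. Hence Lemma 6.1 applies with
$$\gamma=\operatorname{poly}(T)R^{(\eta-1)\omega}/\varepsilon\le\operatorname{poly}(T)R^{-6\eta}.$$
For small $c$ we have $\gamma(R^c+2h)=o(1)$, which proves (F2).

*Property (F3).* Replace $U_w$ and $U_w^\dagger$ in the circuit by their exponential series truncated at order $10s$. The reshaped final vector $\widetilde A(w)$ has degree at most $10s^2$. Since $\|\xi_w\|\le2R$ everywhere, $F=\|\widetilde A\|_p^p$ is at most $R^{\operatorname{poly}(s)}$.

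On $\Omega_0\cup\Omega_1$ we have $\|\xi_w\|\le2$. For large $s$, each query then changes by at most $2^{-10s}$ in operator norm. So the true matrix $A$ satisfies
$$\|\widetilde A-A\|_p\le\|\widetilde A-A\|_2\le2s\,2^{-10s},\qquad\|A\|_p\ge2^{-s/2}.$$
This proves (F3).

Lemma 4.3 now gives both claims, since every large power of two occurs as $D$. ∎

### 6.3 The case of $q=1$

*Proof of Theorem 4.1 for $q=1$.* Here $r\ne1$. Use the states of Lemma 4.4, with $D$ the least power of two satisfying $D\geq R^{P+1}$. Compare $w=0$ with $w=(1/R,\dots,1/R)$. The first has $Z+\zeta\le1$, and the second has $Z\ge2^{-P}R$. Their entropies of order $r$ therefore differ by $\Omega(\log R)$.

The two oracles are within $1/R$ in operator norm, so the outputs of each circuit in a tester of size $s$ are within trace distance $s/R$. If $s\le R^{1/4}$, Fannes' inequality shows that their von Neumann entropies differ by at most $1/s$. One list of estimates is then valid for both oracles, so the tester fails on one of them. Taking $R=2^{\Theta(n)}$ completes this case, and with it the proof of Theorem 4.1. ∎
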